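# Necessary and sufficient conditions for even and quasi-convex structure in Markov decision processes with vector states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakravorty and Mahajan gave sufficient conditions for the value function and optimal strategy of a scalar Markov decision process (MDP) to be even and quasi-convex, and they asked for a version in higher dimensions. Their theorem is extended here to vector states, and the linear Gaussian systems that have this structure are determined exactly. Consider the MDPs built from given invertible system matrices, a finite auxiliary mode, and costs that increase with given quadratic forms. All their value functions are even and quasi-convex on every line through the origin if and only if an explicit finite set of matrices commutes. Otherwise, some value function is not even minimized at the origin. No symmetry is assumed: the proof shows that the structure forces a folded representation to exist. The results are applied to power allocation in remote estimation of a vector source.

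## I. Introduction

### A. Motivation

Conditions for monotone value functions and strategies on ordered state spaces are classical [2], [3], and weaker conditions for monotone strategies appear in [4]. In estimation and regulation, the relevant quantity is the size of a signed error. Chakravorty and Mahajan [1, Theorem 1] treated this case for scalar states by folding the real line onto the half-line. They left higher dimensions open.

Folding has since been applied to a scalar error together with a channel state [5]. For vector sources, threshold results are known when the system matrix is orthogonal or a multiple of an orthogonal matrix [6], [7]. Wang and Hirche [8] state coordinatewise monotonicity and quasi-convexity for a quadratic scheduling problem with a diagonalizable system matrix. All these conditions are sufficient ones. We know of no earlier result that identifies which vector systems have the structure.

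Some restriction is needed. Let $X_{t+1}=X_t+W_t$ in $\mathbb R^2$, with standard Gaussian noise. Suppose the only cost is paid at time 2, where two actions cost $(x_2-x_1/2)^2$ and $(x_2+x_1/2)^2$. Both costs are even and convex. However, $V_2(x)=x_2^2+x_1^2/4-|x_1x_2|$, and therefore
$$V_1(s,0)-V_1(0,0)=\Big(\frac14-\frac1\pi\Big)s^2+O(s^4).$$
Thus a small nonzero error is strictly better than no error.

In this paper we extend the theorem of [1] by folding a vector onto the norms of its blocks. Our main contribution is the converse: a linear Gaussian system that cannot be folded in this way always admits a failure of the above kind.

### B. Model and problem formulation

Throughout, "increasing" is meant in the weak sense, and $M[x]:=x^\top Mx$.

The state is $(X_t,\theta_t)\in\mathbb X\times\Theta$, where $\mathbb X\subset\mathbb R^n$ is a Borel set containing $0$ and $\Theta$ is finite. The *mode* $\theta_t$ may represent a channel state or a battery level. Actions lie in $\mathbb U\subset\mathbb R$. The transition kernel is $p(\cdot\mid x,\theta;u)$, and it need not have a density. For costs $c_t$ and horizon $T$, the dynamic program is $V_T=c_T$ and
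$$
\begin{aligned}
H_t(x,\theta,u)&=c_t(x,\theta,u)+\int V_{t+1}\,dp(\cdot\mid x,\theta;u),\\
V_t(x,\theta)&=\min_{u\in\mathbb U}H_t(x,\theta,u).
\end{aligned}\tag{1}
$$
We consider only models in which these functions are finite and Borel and a largest minimizer $g_t^*(x,\theta)$ exists. This is automatic for finite $\mathbb U$ and bounded Borel costs. Unlike [1], we use the same tie-breaking rule at $x$ and $-x$, as evenness requires.

We pay particular attention to the following models. Fix a nonempty finite set $\mathcal A$ of invertible $n\times n$ matrices and a finite set $\mathcal Q$ of positive semidefinite matrices.

**Definition 1.** The class $\mathcal M(\mathcal A,\mathcal Q)$ consists of the MDPs with $\mathbb X=\mathbb R^n$ that have the following form.

- The pair $(\theta_{t+1},A_t)$ is drawn from a distribution $\pi(\cdot\mid\theta_t,U_t)$ on $\Theta\times(\mathcal A\cup\{0\})$.
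- $X_{t+1}=A_tX_t+W_t$, where the $W_t$ are independent $\mathcal N(0,I)$ vectors.
- Each cost is a sum $\sum_{Q\in\mathcal Q}\psi_Q(Q[x])$, where the $\psi_Q$ are increasing and may depend on $(t,\theta,u)$.

The horizon, $\Theta$, $\mathbb U$, $\pi$ and the $\psi_Q$ are arbitrary.

The value $A_t=0$ models a reset, such as a successful transmission. When $\mathcal Q$ has one element, all costs are even and quasi-convex. Any positive definite noise covariance $\Sigma$ is reduced to $I$ by the substitution $x\mapsto\Sigma^{-1/2}x$.

We assume *observability*: no nonzero subspace that is invariant under every $A\in\mathcal A$ is annihilated by every $Q\in\mathcal Q$. Such a subspace would not affect the costs and could be factored out.

### C. Main result

**Definition 2.** Let $\mathbb R^n=E_1\oplus\dots\oplus E_m$ be an orthogonal decomposition with projections $P_i$. The *fold* of $x$ is
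$$r(x)=(|P_1x|,\dots,|P_mx|).$$
A function $f$ is *block-increasing* if $f(x)\le f(y)$ whenever $r(x)\le r(y)$ componentwise. A Borel set is an *upper set* if its indicator is block-increasing.

A block-increasing function is even and quasi-convex on every line through the origin. For $n=1$ the two notions coincide.

**Theorem 1.** *Fix a decomposition. For an upper set $B\subset\mathbb X$, let*
$$S(B,\theta'\mid x,\theta;u)=p(B\times\{\theta'\}\mid x,\theta;u).$$
*Consider the following conditions, each imposed for all $t,\theta,\theta',B$ and all actions.*

- **(D1)** *$c_T(\cdot,\theta)$ and $c_t(\cdot,\theta,u)$ are block-increasing.*
- **(D2)** *$S(B,\theta'\mid\cdot,\theta;u)$ is block-increasing.*
- **(D3)** *For $u<v$, $c_t(\cdot,\theta,u)-c_t(\cdot,\theta,v)$ is block-increasing.*
- **(D4)** *For $u<v$, $S(B,\theta'\mid\cdot,\theta;u)-S(B,\theta'\mid\cdot,\theta;v)$ is block-increasing.*

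*Under (D1) and (D2), $V_t(\cdot,\theta)$ is block-increasing. Under (D1)–(D4), so is $g_t^*(\cdot,\theta)$.*

*Conversely, let $\mathbb U$ be finite. If the first conclusion holds for all bounded costs satisfying (D1), then (D2) holds. If the second holds for all bounded costs satisfying (D1) and (D3), then (D4) holds.*

For $n=1$ and a single mode, conditions (C1)–(C3) of [1] imply (D1) and (D2), and (C1)–(C5) imply (D1)–(D4). So Theorem 1 contains [1, Theorem 1].

Theorem 1 takes the decomposition as given. The next theorem, which is our main result, does not. Let $\mathcal G$ be the smallest linear space of symmetric matrices that contains $I$ and $\mathcal Q$ and is closed under $M\mapsto A^\top MA$ for all $A\in\mathcal A$.

**Theorem 2.** *The following statements are equivalent.*

- **(a)** *In every MDP of $\mathcal M(\mathcal A,\mathcal Q)$, each $V_t(\cdot,\theta)$ is even and quasi-convex on every line through the origin.*
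- **(b)** *In every MDP of $\mathcal M(\mathcal A,\mathcal Q)$, each $V_t(\cdot,\theta)$ is minimized at the origin.*
- **(c)** *The matrices in $\mathcal G$ commute.*
- **(d)** *There is an orthogonal decomposition such that every $Q\in\mathcal Q$ is a linear combination of the $P_i$ and, for every $A\in\mathcal A$,*
$$A^\top P_iA=a_i^2P_{\sigma(i)},\qquad i=1,\dots,m,\tag{2}$$
*where the permutation $\sigma$ and the numbers $a_i>0$ depend on $A$.*

*If these statements hold, every MDP in the class satisfies (D1) and (D2) for the decomposition in (d). Its optimal strategy is then block-increasing under (D3) and (D4). If they fail, (b) has a counterexample with finitely many actions and bounded continuous costs.*

*Finally, all value functions in the class are even and quasi-convex on the whole of $\mathbb R^n$ if and only if (d) holds with $m=1$.*

**Remark 1.** Condition (c) is a finite test. The spaces generated by at most $k$ applications of the maps $M\mapsto A^\top MA$ grow strictly until they reach $\mathcal G$. A commuting space of symmetric matrices has dimension at most $n$, so $k=n$ suffices. For one system matrix $A$, one weight $Q$ and noise covariance $\Sigma$, the test is
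$$M\Sigma N=N\Sigma M\quad\text{for all }M,N\in\{(A^k)^\top QA^k,\ (A^k)^\top\Sigma^{-1}A^k:0\le k\le n\}.\tag{3}$$

The proof of Theorem 1 is the standard argument of [2], [3], applied to the fold. The new step is (b)$\Rightarrow$(d), and its idea is as follows. An exponential cost near the limit of integrability isolates the top eigenspace of a quadratic form. Minimizing over actions then produces the indicator of the complement of a thin tube. If the eigenspace could turn as the form varies, two such tubes would cross at a small angle, and this would move the minimum away from the origin. Hence the eigenspace is common to all the forms. We split it off and repeat.

Sections II and III prove sufficiency, and Section IV proves necessity.

## II. Folded representations of linear systems

### A. The commutation condition

The following lemma is an elementary relative of the structure theory of centered operators [10].

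**Lemma 1.** *Conditions (c) and (d) are equivalent.*

*Proof.* Under (d), $\mathcal G$ lies in the span of the $P_i$, so (c) holds.

Under (c), let $E_1,\dots,E_m$ be the joint eigenspaces of $\mathcal G$. The algebra $\mathcal D$ generated by $\mathcal G$ is the span of the $P_i$. Fix $A\in\mathcal A$. Then $A^\top A$ and its inverse belong to $\mathcal D$, and
$$A^\top MNA=(A^\top MA)(A^\top A)^{-1}(A^\top NA).$$
Hence $\{M\in\mathcal D:A^\top MA\in\mathcal D\}$ is an algebra containing $\mathcal G$, and so it equals $\mathcal D$.

It follows that the range $A^\top E_i$ of $A^\top P_iA$ is a sum of blocks. These $m$ ranges are nonzero and linearly independent. Therefore each is a single block, and (2) follows. ∎

### B. Folding the transition kernel

For a noise vector $W$, define $\mathcal P_Af(x)=\mathbb E f(Ax+W)$.

**Lemma 2.** *Suppose $W$ has a density $\varphi$ such that $-\varphi$ is block-increasing. Suppose also that $A=0$ or that $A$ satisfies (2). Then $\mathcal P_A\mathbf 1_B$ is block-increasing for every upper set $B\subset\mathbb R^n$.*

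*Proof.* The case $A=0$ is trivial. Under (2), $|P_iAx|=a_i|P_{\sigma(i)}x|$, so it suffices to treat $A=I$.

Change one block of $x$ at a time, and fix the other blocks of $W$ by Fubini's theorem. In the remaining block, the section of $B^c$ is a ball centered at $0$, possibly empty or the whole block. The section of $\varphi$ is a mixture of indicators of balls centered at $0$. The volume of the intersection of two balls is a decreasing function of the distance between their centers, which is a special case of Anderson's inequality [9]. Integrating proves the claim. ∎

## III. Block monotonicity of the value function and the optimal strategy

We prove Theorem 1 in two parts.

### A. The value function

Assume (D1) and (D2), and suppose that each $V_{t+1}(\cdot,\theta')$ is block-increasing. Put $v_0=\min_{\theta'}V_{t+1}(0,\theta')$. The sets $B_{\ell,\theta'}=\{V_{t+1}(\cdot,\theta')>v_0+\ell\}$ are upper sets, and
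$$H_t(x,\theta,u)=c_t(x,\theta,u)+v_0+\sum_{\theta'}\int_0^\infty S(B_{\ell,\theta'},\theta'\mid x,\theta;u)\,d\ell.\tag{4}$$
Thus $H_t(\cdot,\theta,u)$ is block-increasing, and so is its minimum over $u$. Backward induction proves the first assertion.

For the converse, take $T=2$, $c_1=0$ and $c_2=\mathbf 1_{B\times\{\theta'\}}$, but charge $3$ at time 1 for every action other than a chosen $u$. Then $V_1=S(B,\theta'\mid\cdot\,;u)$, so (D2) is necessary.

### B. The optimal strategy

Assume (D1)–(D4). By (4), $H_t(\cdot,\theta,u)-H_t(\cdot,\theta,v)$ is block-increasing for $u<v$. Let $r(x)\le r(y)$, $v=g_t^*(x,\theta)$ and $u=g_t^*(y,\theta)$. If $u<v$, then
$$H_t(y,\theta,u)-H_t(y,\theta,v)\ge H_t(x,\theta,u)-H_t(x,\theta,v)\ge0.$$
So $v$ is also a minimizer at $y$, which contradicts the choice of $u$.

Conversely, suppose (D4) fails. Then the difference $\Delta$ in (D4) satisfies $\Delta(x)>\kappa>\Delta(y)$ for some $r(x)\le r(y)$ and some $\kappa\in(-1,1)$. Use the same terminal cost as above. At time 1, charge $0$ for $u$, $\kappa$ for $v$ and $3$ for every other action. These costs satisfy (D1) and (D3), but the unique optimal action is $v$ at $x$ and $u$ at $y$. This completes the proof of Theorem 1. ∎

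**Remark 2.** Under (d), the costs in Definition 1 satisfy (D1). Moreover,
$$S(B,\theta'\mid x,\theta;u)=\sum_A\pi(\theta',A\mid\theta,u)\,\mathcal P_A\mathbf 1_B(x),$$
so Lemma 2 gives (D2). Hence (d)$\Rightarrow$(a). The implication (a)$\Rightarrow$(b) is immediate.

## IV. Necessity of the folded representation

In this section $W\sim\mathcal N(0,I)$.

### A. Families closed under dynamic programming

**Definition 3.** A family of bounded nonnegative Borel functions on $\mathbb R^n$ is *stable* if it contains the nonnegative constants and is closed under sums, positive multiples, pairwise minima, and $\mathcal P_A$ for $A\in\mathcal A$. A family is *anchored* if each member is minimized at $0$.

**Lemma 3.** *Let $\mathcal C$ consist of the costs in Definition 1 whose $\psi_Q$ are bounded, nonnegative and continuous. There is a stable family containing $\mathcal C$ in which every member is a value function $V_1(\cdot,\theta)$ of an MDP in $\mathcal M(\mathcal A,\mathcal Q)$ with finitely many actions and costs in $\mathcal C$.*

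*Proof.* Let $\mathcal W_1=\mathcal C$. Let $\mathcal W_{k+1}$ consist of the finite minima of functions of the form
$$c+\sum_{j=1}^J\mathcal P_{A_j}f_j,\qquad c\in\mathcal C,\quad A_j\in\mathcal A,\quad f_j\in\mathcal W_k.\tag{5}$$
The sets $\mathcal W_k$ increase with $k$. Each is closed under positive multiples and minima. Each is also closed under sums, because addition distributes over minima. Hence their union is stable.

We show by induction that each member of $\mathcal W_k$ is a value function with horizon $k$. This is clear for $k=1$. Given a minimum of terms (5), take MDPs with disjoint mode sets whose value functions are the $Jf_j$. Add an initial mode with one action for each term. That action costs $c$ and, with probability $1/J$, applies $A_j$ and enters the MDP for $Jf_j$. Duplicating actions makes the action set the same in all modes. ∎

It therefore suffices to prove the following.

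**Proposition 1.** *Let $(\mathcal A,\mathcal Q)$ be observable. Suppose an anchored stable family $\mathcal V_0$ contains $\psi(Q[\cdot])$ for every $Q\in\mathcal Q$ and every bounded, nonnegative, increasing Lipschitz function $\psi$ on $\mathbb R$. Then (d) holds.*

We first add limits to $\mathcal V_0$. Let $\mathcal V_1$ be the smallest family that contains $\mathcal V_0$ and is closed under pointwise limits of uniformly bounded sequences. It is anchored. It is also stable. Indeed, for each operation, the functions that it maps into $\mathcal V_1$ form a family closed under these limits. For the binary operations, apply this observation with the other argument first in $\mathcal V_0$ and then in $\mathcal V_1$.

Now let
$$\mathcal V=\{f:\mathbb R^n\to[0,\infty]\ :\ f\wedge k\in\mathcal V_1\text{ for all }k>0\}.$$
This family is anchored and contains $\mathcal V_0$. It is closed under positive multiples, minima and all pointwise limits of sequences. It is closed under sums and $\mathcal P_A$ because
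$$(f+g)\wedge k=(f\wedge k+g\wedge k)\wedge k,\qquad \mathcal P_Af=\lim_{j}\mathcal P_A(f\wedge j).$$

Call a real function $f$ *sharp* if $\mathbf 1\{f>\ell\}\in\mathcal V$ for every $\ell$. Call a positive semidefinite matrix $M$ sharp if $M[\cdot]$ is sharp.

**Lemma 4.**

1. *Every $Q\in\mathcal Q$ is sharp.*
2. *If $f_1,\dots,f_k$ are sharp and $\Psi:\mathbb R^k\to\mathbb R$ is continuous and increasing in each argument, then $\Psi(f_1,\dots,f_k)$ is sharp.*
3. *Every nonnegative sharp function belongs to $\mathcal V$.*

*Proof.* For part 1, let $j\to\infty$ in $1\wedge j(Q[x]-\ell)^+$.

The sets whose indicators lie in $\mathcal V$ are closed under countable unions and intersections. The set $\{\Psi(f_1,\dots,f_k)>\ell\}$ is the union of the sets $\bigcap_i\{f_i>\rho_i\}$ over rational vectors $\rho$ with $\Psi(\rho)>\ell$. This gives part 2.

For part 3, write $f=\lim_j j^{-1}\sum_{i=1}^{j^2}\mathbf 1\{f>i/j\}$. ∎

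### B. Crossing tubes and exponential costs

The next lemma says that the kernel of a sharp form cannot turn. Its mechanism is the familiar fact that marginals of a star-unimodal density need not be unimodal; see [12] for background.

**Lemma 5.** *Let $C_\tau$, for $\tau$ near $0$, be a smooth path of $k\times n$ matrices of rank $k$. If every $C_\tau^\top C_\tau$ is sharp, then the derivative $\dot C_0$ vanishes on $\ker C_0$.*

The proof is in the Appendix.

To produce sharp forms we use the Riccati map of exponential-of-quadratic control [11]. Put
$$e_R(x)=\exp(R[x]/2),\qquad \mathcal R=\{R\succeq0:e_R\in\mathcal V\}.$$
For $0\preceq R\prec I$, Gaussian integration gives
$$\mathcal P_Ae_R=\det(I-R)^{-1/2}e_{\Phi_A(R)},\qquad \Phi_A(R)=A^\top R(I-R)^{-1}A.\tag{6}$$

**Lemma 6.** *Let $A\in\mathcal A$.*

1. *$\mathcal R$ is closed and convex. It contains all nonnegative multiples of sharp matrices.*
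2. *If $R\in\mathcal R$ and $R\prec I$, then $\Phi_A(R)\in\mathcal R$.*
3. *$\mathcal R$ contains a matrix $R_0$ with $0\prec R_0\prec I$.*
4. *Let $R\in\mathcal R$ have largest eigenvalue $\lambda\ge1$, and let $P$ be the projection onto its top eigenspace. Then $A^\top PA$ is sharp.*

*Proof.* 1) Closedness follows from closure of $\mathcal V$ under limits. For $0<s<1$, the arithmetic–geometric mean inequality gives
$$e_{sR+(1-s)R'}=\inf_{\tau\in\mathbb Q,\ \tau>0}\big(s\tau^{1-s}e_R+(1-s)\tau^{-s}e_{R'}\big).$$
Since $\mathcal V$ is closed under countable infima, $\mathcal R$ is convex. The last claim follows from Lemma 4. In particular $0\in\mathcal R$, so $s\mathcal R\subset\mathcal R$ for $0\le s\le1$.

2) This follows from (6).

3) Let $N=\bigcap_{R\in\mathcal R}\ker R$. Averaging finitely many members of $\mathcal R$ and scaling down gives $R_0\in\mathcal R$ with $R_0\prec I$ and $\ker R_0=N$. By part 2,
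$$N\subset\ker\Phi_A(R_0)=A^{-1}N\qquad\text{for every }A\in\mathcal A.$$
Also $\mathcal Q\subset\mathcal R$, so every $Q$ annihilates $N$. Observability gives $N=\{0\}$.

4) Let $M=A^\top PA$. For $0<s<1$ we have $\Phi_A(sR/\lambda)\in\mathcal R$, and
$$(1-s)\Phi_A(sR/\lambda)\to M\qquad\text{as }s\uparrow1.\tag{7}$$
For fixed $t>0$, eventually $t(1-s)\le1$. Part 1 therefore gives $tM\in\mathcal R$. Hence $\mathcal V$ contains
$$\lim_{t\to\infty}\big(1\wedge e^{-t\ell/2}e_{tM}\big)=\mathbf 1\{M[\cdot]\ge\ell\}$$
for every $\ell$. Taking countable unions shows that $M$ is sharp. ∎

### C. Splitting off common eigenspaces

Let $\mathcal L$ be the linear span of $\mathcal R$. It contains every sharp matrix, and in particular it contains $\mathcal Q$. Write $P_E$ for the orthogonal projection onto a subspace $E$.

**Lemma 7.** *There is a nonempty set $\mathcal E$ of mutually orthogonal nonzero subspaces with the following properties.*

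1. *Every $M\in\mathcal L$ acts as a scalar on each $E\in\mathcal E$.*
2. *For each $A\in\mathcal A$ there is a permutation $E\mapsto E'$ of $\mathcal E$ such that $A^\top P_EA$ is a positive multiple of $P_{E'}$.*
3. *Every $P_E$ with $E\in\mathcal E$ is sharp.*
4. *Both $F=\bigoplus_{E\in\mathcal E}E$ and $F^\perp$ are invariant under every $A\in\mathcal A$.*

*Proof.* Let $\mathcal R_+=\{R\in\mathcal R:\lambda_{\max}(R)>1\}$. This set is nonempty, because observability provides a nonzero $Q\in\mathcal Q$.

Let $\Omega$ consist of the points of $\mathcal R_+$ that are interior to $\mathcal R$ in $\mathcal L$ and near which the multiplicity of the top eigenvalue is constant. The interior of the convex set $\mathcal R$ is dense in $\mathcal R$. The multiplicity is upper semicontinuous and integer valued, so it is constant near any point that minimizes it over an open set. Hence $\Omega$ is open in $\mathcal L$ and dense in $\mathcal R_+$. Let $\mathcal E$ be the set of top eigenspaces of the matrices in $\Omega$.

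*Property 1.* Let $R\in\Omega$ have top eigenspace $E$, and let $M\in\mathcal L$. For small $\tau$, the matrix $R+\tau M$ is in $\Omega$. Since the multiplicity is constant, its top eigenvalue $\lambda_\tau$ and top eigenspace depend smoothly on $\tau$ [13, Ch. II]. Choose a smooth matrix $O_\tau$ whose columns form an orthonormal basis of that eigenspace.

By Lemma 6(4), Lemma 5 applies to $C_\tau=O_\tau^\top A$ for any $A\in\mathcal A$. As $A$ is invertible, it shows that $\dot O_0^\top$ vanishes on $E^\perp$. So the columns of $\dot O_0$ lie in $E$, and $R\dot O_0=\lambda_0\dot O_0$. Differentiating $(R+\tau M)O_\tau=\lambda_\tau O_\tau$ at $\tau=0$ now gives
$$MO_0=\dot\lambda_0O_0.$$
This is property 1.

In particular, $R$ acts as a scalar on any $\tilde E\in\mathcal E$. Thus either $\tilde E\subset E$ or $\tilde E\perp E$. The same holds with the roles exchanged. So distinct members of $\mathcal E$ are orthogonal, and $\mathcal E$ is finite.

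*Properties 2 and 3.* Any $R\in\mathcal R_+$ is a limit of matrices in $\Omega$, and along a subsequence these have the same top eigenspace. Hence the top eigenspace of $R$ contains a member of $\mathcal E$.

Fix $A\in\mathcal A$ and $E\in\mathcal E$. The matrix $A^\top P_EA$ is nonzero and sharp by Lemma 6(4), so a multiple of it lies in $\mathcal R_+$. Thus there is $E'\in\mathcal E$ with
$$E'\subset\text{top eigenspace of }A^\top P_EA\subset A^\top E.\tag{8}$$
The spaces $A^\top E$ are linearly independent, so $E\mapsto E'$ is injective. It is therefore a permutation. Summing dimensions over $\mathcal E$ shows that both inclusions in (8) are equalities. This proves property 2. Since $A^\top P_EA$ is sharp and $E'$ ranges over all of $\mathcal E$, it also proves property 3.

*Property 4.* We have shown that $A^\top F=F$, which gives $AF^\perp=F^\perp$. By property 1, every matrix in $\mathcal L$ preserves $F$ and $F^\perp$. This applies to $R_0$ from Lemma 6(3) and to $\Phi_A(R_0)=A^\top NA$, where $N=R_0(I-R_0)^{-1}$.

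For $x\in F$ and $y\in F^\perp$ we get $\langle NAx,Ay\rangle=0$. Hence $NAx\in F$. Since $N$ is invertible and preserves $F$, it follows that $Ax\in F$. ∎

### D. Completion of the proof

*Proof of Proposition 1.* We use induction on $n$. If $F=\mathbb R^n$, Lemma 7 gives (d). This covers $n=1$.

Otherwise write $x=a+b$ with $a\in F$ and $b\in F^\perp$. Let $\mathcal V_0'$ consist of the bounded nonnegative Borel functions $h$ on $F^\perp$ such that, for some $K\ge0$,
$$K(1+|a|^2)+h(b)\in\mathcal V.\tag{9}$$
The functions $\rho_E(x)=|P_Ex|^2$ belong to $\mathcal V$ by Lemmas 4 and 7. So (9) remains true when $K$ is increased. We check the hypotheses of the proposition for $\mathcal V_0'$ and the restrictions of $\mathcal A$ and $\mathcal Q$ to $F^\perp$.

*The family is anchored.* Set $a=0$ in (9).

*The family is stable.* Constants, sums and positive multiples are immediate. For minima, use a common $K$. Applying $\mathcal P_A$ to (9) gives
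$$K(1+\dim F+|Aa|^2)+\mathbb E\,h(Ab+P_{F^\perp}W).$$
By Lemma 7, $|Aa|^2$ is a positive combination of the $\rho_E$. Adding a nonnegative combination of $1$ and the $\rho_E$ restores the form (9).

*The family contains the costs.* Let $Q\in\mathcal Q$ act on $E$ as the scalar $\lambda_E\ge0$, and let $\psi$ be as in the proposition. Then
$$K(1+|a|^2)+\psi(Q[b])=K\Big(1+\sum_E\rho_E\Big)+\psi\Big(Q[x]-\sum_E\lambda_E\rho_E\Big).$$
For $K\ge\operatorname{Lip}(\psi)\max_E\lambda_E$, the right side is a continuous increasing function of the sharp functions $Q[x]$ and $\rho_E$. By Lemma 4 it belongs to $\mathcal V$.

The restricted system is observable, because $F^\perp$ is invariant under $\mathcal A$ and $\mathcal Q$. By induction, (d) holds on $F^\perp$. Joining that decomposition with $\mathcal E$ gives (d) on $\mathbb R^n$. ∎

*Proof of Theorem 2.* Suppose (b) holds, even if only for finitely many actions and bounded continuous costs. Then the family of Lemma 3 is anchored, and Proposition 1 gives (d). Together with Lemma 1 and Remark 2, this proves everything except the last assertion.

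If (d) holds with $m=1$, every value function is an increasing function of $|x|$, and so is quasi-convex.

Conversely, suppose all value functions are even and quasi-convex. Then (b) holds. Build $\mathcal V$ from the family of Lemma 3. Every member of $\mathcal V$ is quasi-convex, because pointwise limits preserve quasi-convexity. Take $E\in\mathcal E$. If $E=\mathbb R^n$, Lemma 7 gives (d) with $m=1$.

If $E\ne\mathbb R^n$, some sharp $M$ satisfies $M[b]>0$ for some $b\perp E$. Indeed, take the projection onto another member of $\mathcal E$ if there is one. Otherwise $E^\perp=F^\perp$ is invariant, and observability provides $M\in\mathcal Q$. Let $a\in E$ be a unit vector. The set
$$\{|P_Ex|\le1\}\cup\{M[x]\le M[2a]\}$$
is the zero set of a member of $\mathcal V$, so it is convex. It contains $2a$ and the line $\mathbb Rb$, and hence contains $\tfrac32a+sb$ for every $s$. This is false for large $s$, a contradiction. ∎

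## V. Remark on the discounted infinite horizon

Consider bounded time-homogeneous costs and a discount factor $\beta\in(0,1)$, with the same assumptions on measurability and minimizers. Value iteration converges uniformly, so the inequalities of Section III pass to the limit. The sufficient conditions therefore apply to the discounted value function and the stationary optimal strategy.

The counterexamples also carry over. Include time in the mode, multiply $c_t$ by $\beta^{-(t-1)}$, and enter a cost-free absorbing mode after time $T$. Hence Theorem 2 holds for discounted problems as well.

## VI. An example: Power allocation in remote estimation of a vector source

Consider the model of [1, Sec. VI] with a vector source and a Markov channel. The state $X_t\in\mathbb R^n$ is the estimation error before transmission. The channel state $\theta_t$ is an exogenous Markov chain with transition matrix $\Pi$. A packet sent with power $u$ arrives with probability $q(u,\theta)$, which is increasing in $u$.

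The next error is $W_t$ if the packet arrives and $AX_t+W_t$ otherwise, where $W_t$ has density $\varphi$. The per-step cost is
$$\lambda(u)+(1-q(u,\theta))\,d(x),$$
and there is no terminal cost.

**Theorem 3.** *Suppose $A$ satisfies (2), and $d$ and $-\varphi$ are block-increasing. Then the value function and the optimal power are block-increasing. In particular, with two power levels, the optimal strategy has a single threshold on every ray from the origin.*

*Proof.* We have
$$S(B,\theta'\mid x,\theta;u)=\Pi(\theta,\theta')\big[q(u,\theta)\,\mathbb P(W\in B)+(1-q(u,\theta))\,\mathcal P_A\mathbf 1_B(x)\big].$$
Each function in (D1)–(D4) is thus a constant plus a nonnegative multiple of $d$ or of $\mathcal P_A\mathbf 1_B$. Apply Lemma 2 and Theorem 1. ∎

For instance, take $n=2$ and $\Sigma=Q=I$. Condition (d) says that $A$ is a multiple of an orthogonal matrix, or is diagonal or antidiagonal in some orthonormal basis. Equivalently, *$A$ is normal or has trace zero*. The non-normal matrix $\begin{pmatrix}1&2\\0&-1\end{pmatrix}$ is therefore covered. Its folding coordinates are its singular vectors, which differ from its eigenvectors.

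### A. Comments on the conditions

*Systems that fail the test.* Under (2), a power of $A$ acts on each block as a multiple of an orthogonal map. Hence $A$ is diagonalizable over $\mathbb C$. So the sampled double integrator fails (3) for every $\Sigma\succ0$ and every observable $Q$.

Diagonalizability is not enough. Let $A=\operatorname{diag}(a_1,a_2)$ with $0<|a_1|<|a_2|$, and let $Q=I$. Then $Q$ and $A^\top QA$ span the diagonal matrices, and (3) holds only if the two noise components are uncorrelated.

*The optimal strategy also loses its structure.* Suppose (c) fails, and take a bounded counterexample to (b) of minimal horizon. By (1), there are $A\in\mathcal A$ and a value function $f$ such that the continuous function $G=\mathcal P_Af$ satisfies $G(y)<G(0)$ for some $y$. Perturb $y$ so that $Q[y]>0$ for some $Q\in\mathcal Q$. Choose $\delta\in(0,1)$ with $G(\delta y)>G(y)$.

Place one transmission decision before the problem with value $f$. Silence applies $A$ and costs $k\min\{1,Q[x]/Q[\delta y]\}$. Transmission resets the error and costs
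$$k-G(0)+\tfrac12\big(G(\delta y)+G(y)\big),$$
which is positive for large $k$. The unique optimal decision is then to stay silent at $0$, transmit at $\delta y$, and stay silent at $y$.

*The role of the mode.* Lemma 3 uses modes. For a generic pair $(A,Q)$ with $n\ge2$, they are not needed.

**Proposition 2.** *Let $A$ be invertible and $W_t\sim\mathcal N(0,I)$. Suppose the top eigenvalue $\lambda$ of $Q\succeq0$ is simple, with eigenvector $v$, and $A^\top v$ is not an eigenvector of $Q$. Then (b) fails for an MDP with a single mode, horizon $3$, and two actions, one applying $A$ and one resetting the state. Its costs are increasing functions of $Q[x]$.*

*Proof.* Let $z=A^\top v/|A^\top v|$, and let $y\ne0$ be the component of $Qz$ orthogonal to $z$. For $\ell>0$, put
$$\alpha=\ell^2Q[z]-2\ell,\qquad B=\{|\langle z,x\rangle|>\ell,\ Q[x]>\alpha\}.$$
Let $Z=\langle z,W\rangle$ and $j\in\{0,1\}$. Note that $\langle z,jy+W\rangle=Z$.

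Conditionally on $|Z|>\ell$, the variable $Z^2-\ell^2$ is tight as $\ell\to\infty$. The sign of $Z$ is uniform and independent of $W-Zz$. Expanding the quadratic form shows that, under this conditioning,
$$\frac{Q[jy+W]-\ell^2Q[z]}{2\ell}\ \Longrightarrow\ \pm\big(j|y|^2+\langle y,W\rangle\big),$$
with an independent uniform sign. So the conditional probability of $Q[jy+W]\le\alpha$ tends to $\tfrac12\mathbb P\big(\big|\,j|y|^2+\langle y,W\rangle\big|\ge1\big)$. This limit is strictly larger for $j=1$ than for $j=0$. We may therefore fix $\ell$ such that $\mathbb P(y+W\in B)<\mathbb P(W\in B)$.

Take $c_3=\kappa_se_{sQ/\lambda}$ with $0<s<1$. By (6) and (7), the constants $\kappa_s>0$ can be chosen so that, as $s\uparrow1$, $\mathcal P_Ac_3$ tends to $0$ where $|\langle z,x\rangle|<\ell$ and to $\infty$ where $|\langle z,x\rangle|>\ell$.

At time 2, let applying $A$ be free and let resetting cost $\mathbf 1\{Q[x]>\alpha\}$. Then
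$$V_2=\min\big\{\mathcal P_Ac_3,\ \mathbf 1\{Q[\cdot]>\alpha\}+\mathcal P_Ac_3(0)\big\}\to\mathbf 1_B$$
boundedly and almost everywhere. At time 1, let applying $A$ be free and let resetting have a large constant cost. Then $V_1=\mathcal P_AV_2$, and $V_1(A^{-1}y)<V_1(0)$ for $s$ close to $1$. ∎

*Other distortions and other orders.* One might hope to avoid the restriction on $A$ by using a non-quadratic distortion, or by comparing the sizes of states in another way. This is not possible, even with a single mode.

**Corollary 1.** *Let $A$ be invertible and $W\sim\mathcal N(0,I)$. The matrices $(A^k)^\top A^k$, $k\ge0$, commute if and only if there is a preorder on $\mathbb R^n$ with the following properties.*

1. *The origin is a least element.*
2. *Some increasing continuous function $d$ satisfies $d(0)=0$ and $\inf_{|x|\ge\delta}d(x)>0$ for every $\delta>0$.*
3. *$\mathcal P_Af$ is increasing for every bounded increasing Borel function $f$.*

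*Proof.* If the matrices commute, apply Lemma 1 with $\mathcal Q=\{I\}$. By Lemma 2, the order $r(x)\le r(y)$ has the three properties, with $d(x)=|x|^2$.

Conversely, given such a preorder, the bounded nonnegative increasing Borel functions form an anchored stable family. The open sets $D_\varepsilon=\{d<\varepsilon\}$ shrink to $\{0\}$. By property 3, the functions
$$x\mapsto\mathbb P(Ax+W\in D_\varepsilon)/\operatorname{vol}(D_\varepsilon)$$
are decreasing, and they converge to $(2\pi)^{-n/2}e^{-|Ax|^2/2}$. Hence $|Ax|^2$ is increasing. Apply Proposition 1 with $\mathcal Q=\{A^\top A\}$, and then Lemma 1. ∎

## VII. Conclusion

The structure theorem of [1] extends to vector states when the absolute value is replaced by a vector of block norms. For linear Gaussian systems with invertible matrices, this extension reaches every system for which the structure holds throughout $\mathcal M(\mathcal A,\mathcal Q)$. Merely requiring each value function to be smallest at zero error already forces the block decomposition, and the finite test (3) decides whether it exists. Quasi-convexity on the whole space holds throughout the class only in the isotropic case.

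The necessity statements concern classes of costs. A particular problem may still have a threshold solution when (3) fails. We have not classified systems with non-Gaussian noise or with nonzero singular system matrices. We also do not know whether modes can be removed from the counterexamples in every case not covered by Proposition 2.

## Appendix: Proof of Lemma 5

Let $N=\ker C_0$ and $D=\dot C_0$. For small $\varepsilon>0$, consider the union of two tubes
$$T_\varepsilon=\{|C_0x|\le\varepsilon\}\cup\{|C_\varepsilon x|\le\varepsilon\}.$$
The indicator of its complement lies in $\mathcal V$. Apply $\mathcal P_A$ for some $A\in\mathcal A$. Since $\mathcal V$ is anchored and $A$ is invertible,
$$\mathbb P(y+W\in T_\varepsilon)\le\mathbb P(W\in T_\varepsilon)\qquad\text{for all }y.\tag{10}$$

Take $y\in N$ and put $Y=y+P_NW$. The space $N^\perp$ has dimension $k$. Writing the component of $W$ in $N^\perp$ as $\varepsilon\xi$, we get
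$$
\frac{\mathbb P(y+W\in T_\varepsilon)}{\varepsilon^k}
=\mathbb E\int_{N^\perp}\mathbf 1\big\{|C_0\xi|\le1\ \text{ or }\ |C_\varepsilon\xi+\varepsilon^{-1}C_\varepsilon Y|\le1\big\}\,\frac{e^{-\varepsilon^2|\xi|^2/2}}{(2\pi)^{k/2}}\,d\xi .
$$
For small $\varepsilon$, the restriction of $C_\varepsilon$ to $N^\perp$ has a uniformly bounded inverse. The inner integral is therefore taken over two ellipsoids whose volumes are bounded uniformly in $Y$ and $\varepsilon$. For fixed $Y$ we have $\varepsilon^{-1}C_\varepsilon Y\to DY$, so the ellipsoids converge.

Let $\omega(s)$ be the volume of the union of two unit balls in $\mathbb R^k$ whose centers are at distance $s$. Dominated convergence and the substitution $\xi\mapsto C_0\xi$ give
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-k}\,\mathbb P(y+W\in T_\varepsilon)=\kappa\,\mathbb E\,\omega(|Dy+DP_NW|),$$
where $\kappa>0$ does not depend on $y$. By (10),
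$$\mathbb E\,\omega(|Dy+DP_NW|)\le\mathbb E\,\omega(|DP_NW|)\qquad\text{for all }y\in N.\tag{11}$$

Now $\omega(s)<\omega(2)$ for $s<2$, and $\omega(s)=\omega(2)$ for $s\ge2$. Since $\mathbb P(|DP_NW|<2)>0$, the right side of (11) is strictly less than $\omega(2)$. If $Dy\ne0$ for some $y\in N$, replace $y$ by $ty$ and let $t\to\infty$. The left side then tends to $\omega(2)$, a contradiction. Hence $D$ vanishes on $N$. ∎
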